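\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust and adaptive control of integrator chains with unknown bounds: the gain needed to stay exactly at the origin most of the time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of $r\ge2$ integrators with exactly measured state, a measurable disturbance $\varphi$, and a measurable control coefficient bounded below by an unknown $\gamma_m>0$. We determine, up to an absolute constant, by what factor a sliding mode gain must exceed $|\varphi|/\gamma_m$ if the state is to be exactly zero for all but a fraction $\eps\le1/2$ of the time. In the long-run $L^p$ mean, this factor is $(r^2/\eps)^{1/p}$. The lower bound holds for every causal controller whose gain cannot react instantaneously. The upper bound is attained for all $p$ at once by one explicit adaptive controller. It uses no uncertainty bound, and requires only that the uncertainties be locally bounded and that $|\varphi|$ have finite mean. It is derived from a robust relay controller with a dynamic time-to-go, whose coefficients are given in closed form and depend only on $r$. This relay stabilizes the chain in finite time whenever it dominates the disturbance by some positive margin, which need not be known. Solutions are those of Filippov away from the origin and obey a stated rule at the origin. Their existence is proved.
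\end{abstract}

\section{Introduction}
Higher order sliding mode control reduces many tracking problems to one model: a chain of $r$ integrators whose last equation contains a disturbance $\varphi(t)$ and a control coefficient $\gamma(t)\ge\gamma_m>0$. A relay of sufficient amplitude holds this chain exactly at the origin. That amplitude, the gain, also sets the level of chattering, so it should be no larger than necessary.

When bounds on the uncertainty are available, many designs exist. Levant \cite{Levant} and Ding et al.\ \cite{Ding} gave homogeneous controllers of any order. Harmouche et al.\ \cite{HLC} showed how to make a stabilizer of the pure chain robust, under a sign condition on its Lyapunov function. Weng et al.\ \cite{Weng} obtained finite time stabilizers from optimal control. In the robust designs, the gain and the switching surface are matched to the known bounds.

When the bounds are unknown, the aim is to do without them and to avoid overestimating the gain \cite{Plestan}. Gains that only increase \cite{Huang} remain large after the disturbance has gone. Plestan et al.\ \cite{Plestan}, Bartolini et al.\ \cite{Bartolini} and Harmouche et al.\ \cite{HLC} let the gain decrease, and obtain convergence to a neighborhood of the origin. In \cite{HLC} the state may leave the target neighborhood infinitely often, and the time spent outside is not estimated. Utkin and Poznyak \cite{Utkin} and Edwards and Shtessel \cite{Edwards} retain exact sliding by following the equivalent control, for disturbances with bounded derivatives. Barrier functions \cite{CHL,Barrier,COLF} confine the state to a prescribed neighborhood, even for some unbounded disturbances, but do not guarantee exact sliding. Chitour et al.\ \cite{CHL} argue that a neighborhood is all that can be expected, because the gain cannot answer a sudden change at once. To our knowledge, it has remained open how much exact sliding a given overestimation can buy when the disturbance is merely measurable.

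This paper answers the question with three results. First, we give a robust controller whose switching law depends only on $r$. It converges in finite time for any positive margin between gain and disturbance, and we bound the time it spends away from the origin when the margin is violated. Second, we add a gain adaptation that keeps the state \emph{exactly} at zero for all but a prescribed fraction $\eps$ of the time, with a gain that is bounded by the disturbance in every $L^p$ mean. Third, we show that this bound has the optimal order. Among causal controllers whose gain cannot react instantaneously, the least overestimation factor $\Lambda_p(r,\eps)$ satisfies
\[
\frac12\Big(\frac{(1-\eps)r^2}{3\eps}\Big)^{1/p}\le\Lambda_p(r,\eps)\le\Big(\frac{36r^2}{\eps}\Big)^{1/p},\qquad 1\le p<\infty .
\]
As in \cite{HLC}, the state is measured exactly and continuously. Noise, sampling and actuator dynamics are not treated.

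Several ingredients come from earlier work. Switching on the sign of the derivative of a Lyapunov function in the input direction is the device of \cite{HLC}. Feedbacks parametrized by a time-to-go go back to Korobov \cite{Korobov} and underlie prescribed-time control \cite{Song}; Ovseevich \cite{Ovseevich} expressed them through Jacobi polynomials. Making a scaling parameter a controller state is the dynamic scaling of Praly \cite{Praly}. Raising and lowering a threshold at rates in the ratio $(1-\eps):\eps$ is the usual way of tracking a quantile \cite{Gibbs}. The main new step is a law for the time-to-go under which the Lyapunov function decreases with no nominal feedback at all. This is what removes the need to know $\gamma_m$.

Section~2 states the problem. Sections~3 and~4 contain the robust and the adaptive controller, Section~5 proves the lower bound, and Section~6 concludes.

\section{Problem Formulation}
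For $r\ge2$, consider the system
\begin{equation}\label{sys}
\dot z_i=z_{i+1},\quad i=1,\dots,r-1,\qquad \dot z_r=\varphi(t)+\gamma(t)u,
\end{equation}
with state $z\in\mathbb R^r$ and control $u\in\mathbb R$. We use two hypotheses, the second being that of \cite{HLC}.
\begin{description}
\item[(H0)] $\varphi$ and $\gamma$ are measurable and locally bounded, and $\gamma(t)\ge\gamma_m>0$.
\item[(H1)] (H0) holds, and $\varphi$ and $\gamma$ are bounded.
\end{description}
None of the bounds is known to our controllers. A controller produces a gain $K(t)\ge0$ and a control with $|u|\le K$. For a relay, $K$ is its amplitude, and during a sliding motion $u$ is the equivalent control. Writing $|E|$ for Lebesgue measure, we define the \emph{lost time} and the \emph{lost fraction} by
\[
\ell(T)=|\{t\in[0,T]:z(t)\ne0\}|,\qquad \bar\ell=\limsup_{T\to\infty}\ell(T)/T .
\]
Signals are measured by their long-run means
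\[
\|f\|_p=\limsup_{T\to\infty}\Big(\frac1T\int_0^T|f|^p\,dt\Big)^{1/p},\qquad
\|f\|_\infty=\lim_{T\to\infty}\operatorname*{ess\,sup}_{t\ge T}|f(t)| .
\]

For the lower bound we need a general notion of controller. We identify a controller with the family of its closed-loop trajectories on the intervals $[0,T]$, $T\ge0$, from all initial states $z(0)$. A trajectory consists of $(\varphi,\gamma,z,u,K)$, satisfying \eqref{sys} and $|u|\le K$, together with any internal variables. A trajectory on $[0,\infty)$ is one whose restrictions all belong to the family. The controller is \emph{admissible} if the following conditions hold.
\begin{description}
\item[(C1)] Restrictions of trajectories are trajectories. Every trajectory can be continued to any longer interval, for every continuation of $(\varphi,\gamma)$ satisfying (H0).
\item[(C2)] For fixed $z(0)$, $T$ and $M$, the gains of the trajectories on $[0,T]$ with $\gamma\equiv1$ and $|\varphi|\le M$ are equicontinuous.
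\end{description}
Condition (C1) is causality. Condition (C2) says that the gain cannot react instantaneously, and holds for instance if $|\dot K|$ is bounded in terms of $z(0)$, $T$ and $M$. Without it, $u=-\varphi/\gamma$, $K=|u|$ would count as a controller.

Let $\Lambda_p(r,\eps)$ be the infimum of the numbers $\Lambda$ for which some admissible controller ensures
\[
\bar\ell\le\eps\qquad\text{and}\qquad\|K\|_p\le\Lambda\,\|\varphi\|_p/\gamma_m
\]
along all its trajectories on $[0,\infty)$ that satisfy (H1). The objective is to estimate $\Lambda_p(r,\eps)$ and to find a controller that achieves the estimate.

\section{Design of robust controller}
In this section the gain $K(t)\ge0$ is a given measurable and locally bounded function, for instance a constant. Put
\[
n=r-1,\qquad N=n(n+3),\qquad B=36r^2,
\]
and write $(a)_i=a(a+1)\cdots(a+i-1)$, with $(a)_0=1$. The controller has one internal state, the \emph{time-to-go} $\tau$. For $\tau>0$, define
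\[
x_i=\frac{z_{r-i}}{\tau^i}\quad(0\le i\le n),\qquad
\pi_j=\sum_{i=0}^j\binom ji(j+4)_i\,x_{i+1}\quad(0\le j<n),
\]
\[
\sigma=x_0+\sum_{j<n}(2j+4)\pi_j,\qquad R=\Big(N\sum_{j<n}(2j+4)\pi_j^2\Big)^{1/2},
\]
\[
V=\big(2R^2+\tfrac29\sigma^2\big)^{1/2},\qquad W=\max\{V,|x_0|\}.
\]
The linear map $x\mapsto(\sigma,\pi_0,\dots,\pi_{n-1})$ is invertible, so $V$ and $W$ are norms of $x$. The function $W$ will be the Lyapunov function. The controller is
\begin{equation}\label{ctrl}
u=-K\sign\sigma,\qquad \dot\tau=B\rho-1,\qquad
\rho=\Big|\frac{\partial W}{\partial z_r}\Big|=
\begin{cases}2|\sigma|/(9V),&V>|x_0|,\\ 1,&V<|x_0|.\end{cases}
\end{equation}
Here $\sign0=[-1,1]$, and $\rho\in[2|\sigma|/(9V),1]$ when $V=|x_0|$. For example,
\[
\sigma=z_2+4z_1/\tau\quad(r=2),\qquad \sigma=z_3+10z_2/\tau+30z_1/\tau^2\quad(r=3).
\]
Thus $\tau$ counts down while the state slides on $\sigma=0$, and is increased when the relay falls behind.

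The law \eqref{ctrl} has to be completed at $z=0$. A \emph{solution} consists of locally Lipschitz functions $z$ and $\tau\ge0$ and measurable functions $u\in[-K,K]$ and $\rho,\iota\in[0,1]$, which satisfy \eqref{sys} almost everywhere (a.e.) and the following conditions.
\begin{description}
\item[(S1)] $z=0$ whenever $\tau=0$. With $W:=0$ at these times, $W$ is continuous in $t$.
\item[(S2)] $\dot\tau=B\rho-1+\iota$ a.e., and $\iota=0$ a.e.\ on $\{\tau>0\}$.
\item[(S3)] A.e.\ on $\{z\ne0\}$, $u$ and $\rho$ are given by \eqref{ctrl}. A.e.\ on $\{z=0\}$, $\rho=0$ unless $|u|=K$.
\end{description}
For $z\neq0$ this is Filippov's definition \cite{Filippov}. The term $\iota$ stops the countdown at zero. The last rule in (S3) says that $\tau$ is not increased while the state rests at the origin with control to spare; Filippov's convexification would not impose this. The initial condition is any $z(0)$ with $\tau(0)=\tau_0>0$, or $z(0)=0$ with $\tau_0=0$. We write $W_0$ for the initial value of $W$, and $s_+=\max\{s,0\}$.

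\begin{theorem}\label{robust}
Consider System \eqref{sys} under (H0) with the controller \eqref{ctrl}. For every solution and all $a>0$ and $T\ge0$,
\begin{equation}\label{lost}
\ell(T)+\tau(T)\le\tau_0+\frac{36r^2}{a}\Big(W_0+\int_0^T(a+|\varphi|-\gamma K)_+\,dt\Big).
\end{equation}
In particular, suppose that $\gamma K-|\varphi|\ge a$ a.e.\ for some $a>0$, and let $T^*=\tau_0+36r^2W_0/a$. Then $z(t)=0$ for $t\ge T^*$. Moreover $|z_{r-i}(t)|\le c_rW_0(T^*)^i$ for all $t$, where $c_r$ depends only on $r$.
\end{theorem}

The theorem rests on the following inequality, which contains no nominal feedback term.

\begin{lemma}\label{lyap}
Along every solution, a.e.\ on $\{z\ne0\}$,
\begin{equation}\label{diff}
\dot W\le-\rho\,(\gamma K-|\varphi|)-(1-\rho)\,W/\tau .
\end{equation}
Moreover, for all $t_1\le t_2$,
\begin{equation}\label{int}
W(t_2)+\int_{t_1}^{t_2}\rho\gamma K\,dt\le W(t_1)+\int_{t_1}^{t_2}\rho|\varphi|\,dt .
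\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lyap}]
We represent the state by a polynomial, differentiate $R^2$ and $\sigma$, and then treat the two branches of $W$.

\emph{Step 1: the polynomial.} Let $\mathcal P$ be the space of polynomials in $s$ of degree less than $n$, with the two inner products
\[
\ip fq=\int_0^1fq\,(1-s)^3ds,\qquad [f,q]=3\int_0^1fq\,s(1-s)^2ds .
\]
Integration by parts gives, for all $f,q\in\mathcal P$,
\begin{align}
\ip q{((1-s)f)'}+\ip f{((1-s)q)'}&=2\ip fq-f(0)q(0),\label{I1}\\
\ip q{(sf)'}+\ip f{(sq)'}&=\ip fq+[f,q].\label{I2}
\end{align}
The Jacobi polynomials $P_j(s)=P_j^{(0,3)}(1-2s)=\sum_{i\le j}\binom ji(j+4)_i(-s)^i/i!$ are orthogonal for $\ip\cdot\cdot$, with $\ip{P_j}{P_j}=1/(2j+4)$ \cite[Ch.~IV]{Szego}. They satisfy $P_j(0)=1$ and $P_j'(0)=-j(j+4)$. Hence $g=\sum_{j<n}(2j+4)P_j$ satisfies $\ip gf=f(0)$ for all $f\in\mathcal P$, and $\ip gg=g(0)=N$. Taking $f=q=g$ in \eqref{I2} gives $[g,g]=N$.

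From now on, $q\in\mathcal P$ is the polynomial determined by
\begin{equation}\label{defq}
\ip qf=\sum_{i<n}(-1)^if^{(i)}(0)\,x_{i+1}\qquad\text{for all }f\in\mathcal P .
\end{equation}
Then $\ip q{P_j}=\pi_j$, so $q=\sum_{j<n}(2j+4)\pi_jP_j$. It follows that
\[
\sigma=x_0+q(0),\qquad R^2=N\ip qq,\qquad |q(0)|=|\ip gq|\le R .
\]
We record two consequences:
\begin{equation}\label{cones}
|\sigma|>3R\ \Longrightarrow\ |x_0|>V,\qquad\qquad |x_0|\ge V>0\ \Longrightarrow\ \sigma x_0>0 .
\end{equation}
In the first case, $|x_0|\ge|\sigma|-R>\frac23|\sigma|>V$. In the second, $x_0\ne0$ and $|x_0|\ge\sqrt2R$, so $|x_0|>|q(0)|$.

\emph{Step 2: the derivatives.} Put $b=B\rho$, $w=\varphi+\gamma u$ and $S=(N[q,q])^{1/2}$. On $\{\tau>0\}$ we have $\dot x_0=w$ and $\tau\dot x_i=x_{i-1}-i(b-1)x_i$ for $i\ge1$. By \eqref{defq}, for every $f\in\mathcal P$,
\begin{equation}\label{dq}
\tau\ip{\dot q}f=x_0f(0)-\ip q{((1-s)f)'}-b\,\ip q{(sf)'} .
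\end{equation}
Take $f=q$ and use \eqref{I1} and \eqref{I2}. Since $2x_0q(0)+q(0)^2=2\sigma q(0)-q(0)^2\le2R|\sigma|$, we get
\begin{equation}\label{dR}
\tau\frac{d}{dt}R^2\le2NR|\sigma|-2R^2-b(R^2+S^2).
\end{equation}
For $f=g$, the same identities give $\ip q{((1-s)g)'}=(3-N)q(0)-q'(0)$ and $\ip q{(sg)'}=[g,q]$. Thus \eqref{dq} becomes
\[
\tau(\dot\sigma-w)=N\sigma-\big(3q(0)-q'(0)\big)-b\,[g,q].
\]
By the Cauchy--Schwarz inequality, $|[g,q]|\le S$ and
\[
|3q(0)-q'(0)|=\Big|\sum_{j<n}(2j+4)(j+1)(j+3)\pi_j\Big|\le N\sum_{j<n}(2j+4)|\pi_j|\le NR .
\]
We combine these bounds with \eqref{dR}, with $V\dot V=\frac d{dt}R^2+\frac29\sigma\dot\sigma$, and with $\frac29S|\sigma|\le S^2+\frac1{81}\sigma^2$. The result is
\begin{equation}\label{dV}
\tau\big(V\dot V-\tfrac29\sigma w\big)+V^2\le\tfrac{20}9NR|\sigma|+\tfrac29(N+1)\sigma^2-b\big(R^2-\tfrac1{81}\sigma^2\big).
\end{equation}

\emph{Step 3: the two branches.} Let $z\ne0$, and put $\rho_V=2|\sigma|/(9V)$. Suppose that $V\ge|x_0|$. By \eqref{cones}, $|\sigma|\le3R$, so $V\le2R$ and $b\ge B\rho_V\ge B|\sigma|/(9R)$. The right-hand side of \eqref{dV} is therefore at most
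\[
R|\sigma|\big(\tfrac{26}9N+\tfrac23-\tfrac8{81}B\big)=-\tfrac19R|\sigma|\,(6r^2-26r+46)\le0,
\]
where we used $N=r^2+r-2$. Since $\sigma w\le-|\sigma|(\gamma K-|\varphi|)$, this gives
\begin{equation}\label{b1}
\dot V\le-\rho_V(\gamma K-|\varphi|)-V/\tau .
\end{equation}
If instead $|x_0|\ge V$, then $\sign\sigma=\sign x_0$ by \eqref{cones}, so
\begin{equation}\label{b2}
\tfrac d{dt}|x_0|\le-(\gamma K-|\varphi|).
\end{equation}
This proves \eqref{diff} where $V\ne|x_0|$. A.e.\ on $\{V=|x_0|\}$, both derivatives equal $\dot W$. There we write $\rho=\chi\rho_V+1-\chi$ with $\chi\in[0,1]$, and add \eqref{b1} and \eqref{b2} with weights $\chi$ and $1-\chi$. Since $\chi\ge1-\rho$, we obtain \eqref{diff} again.

A.e.\ on $\{z=0\}$ we have $\dot z_r=0$, hence $|\varphi|=\gamma|u|$, and (S3) gives $\rho(\gamma K-|\varphi|)=0$. The rest of $(t_1,t_2)$ is a countable union of open intervals, and the continuous function $W$ vanishes at their endpoints other than $t_1$ and $t_2$. Integrating \eqref{diff} over these intervals and summing gives \eqref{int}.
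\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
By (S1) and (S2),
\begin{equation}\label{clock}
\ell(T)\le\int_0^T(1-\iota)\,dt=\tau_0-\tau(T)+B\int_0^T\rho\,dt .
\end{equation}
We have $a\rho\le\rho(\gamma K-|\varphi|)+(a+|\varphi|-\gamma K)_+$, and the integral of the first term on the right is at most $W_0$ by \eqref{int}. This proves \eqref{lost}. If $\gamma K-|\varphi|\ge a$, then $W$ is nonincreasing. So $z(T)\ne0$ implies $\ell(T)=T$ and $\tau(T)>0$, whence $T<T^*$. The last bound follows from $\tau\le T^*$ and $W\le W_0$, because $W$ is a norm of $x$.
\end{proof}

\begin{proposition}\label{exist}
Under (H0), a solution on $[0,\infty)$ exists from every initial condition.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{exist}]
Solutions can be concatenated, so it suffices to work on an interval $[0,T]$. Let $|\varphi|\le M$ there, and choose $L\ge M/(B-1)$ with $W_0\le L\tau_0$. We construct a solution with $W\le L\tau$. This bound implies $|z_{r-i}|\le c_rL\tau^{i+1}$.

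Suppose first that $\varphi$, $\gamma$ and $K$ are constant. On $\{z\ne0,\ \tau>0\}$ the closed loop is an upper semicontinuous inclusion with nonempty compact convex values and linear growth. It has solutions up to the boundary of this set \cite{Filippov}. By \eqref{diff},
\[
\tau\frac d{dt}\frac W\tau\le\rho\Big(M-(B-1)\frac W\tau\Big).
\]
So $W\le L\tau$ persists, and the boundary can be reached only at $z=0$. We continue from such a point, with $\tau=\tau_*\ge0$ and with time counted from there.

If $|\varphi|\le\gamma K$, take $z\equiv0$, $u=-\varphi/\gamma$, $\rho=0$ and $\tau=(\tau_*-t)_+$. Otherwise take $u=-K\sign\varphi$, $\rho=1$ and $\tau=\tau_*+(B-1)t$. Then $x_0=(\varphi+\gamma u)t$ has the sign of $\varphi$, and $x_i=x_0(t/\tau)^i/(i+1)!$. Since $\binom ji(j+4)_i\le(j(j+4))^i\le(B-1)^i$, we get
\[
|\pi_j|\le\frac{|x_0|}{B-1}\sum_{i\ge0}\frac1{(i+2)!}\le\frac{|x_0|}{B-1},\qquad R\le\frac{N|x_0|}{B-1}<\frac{|x_0|}4\qquad(t>0).
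\]
Hence $|\sigma|>3R$, and \eqref{cones} shows that $u$ and $\rho$ obey \eqref{ctrl}. Also $W=|x_0|\le Mt\le L\tau$.

In general, replace $\varphi$, $\gamma$ and $K$ by their averages on the cells of a grid of mesh $h$, and solve cell by cell. As $h\to0$, the data remain bounded and converge in $L^1$. Along a subsequence, the equi-Lipschitz functions $(z_h,\tau_h)$ converge uniformly, and $(u_h,\rho_h,\iota_h)$ converge weakly-$*$ in $L^\infty$. Equation \eqref{sys}, condition (S2), and the bounds $|u|\le K$ and $|z_{r-i}|\le c_rL\tau^{i+1}$ pass to the limit. So does $W\le L\tau$, which gives (S1), and $W_h\to W$ pointwise. On $\{z\ne0\}$, the limit obeys \eqref{ctrl} by upper semicontinuity and convexity.

It remains to check the rule at $z=0$. Inequality \eqref{int} passes to the limit. Hence $W$ is a.e.\ differentiable, with $\dot W\le-\rho(\gamma K-|\varphi|)$. A.e.\ on $\{z=0\}$ we have $\dot W=0$, because $W$ is minimal there, and $|\varphi|=\gamma|u|$. Thus $\rho(K-|u|)\le0$, which completes (S3).
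\end{proof}

\section{Adaptive Controller}
We now let the controller choose its gain. Fix $\eps\in(0,1)$, $\eta>0$, $k_0>0$ and $\delta\ge0$. In \eqref{ctrl}, take
\begin{equation}\label{adapt}
K=\theta^\eta,\qquad \dot\theta=k\,\big((1-\eps)B\rho-\eps\iota\big),\qquad k(t)=k_0+\delta\log\Big(1+\int_0^t\iota\Big),
\end{equation}
with $\theta(0)\ge0$. When $\theta=0$, the right-hand side for $\dot\theta$ is replaced by its positive part. Equivalently,
\[
\theta(t)=Y(t)+\max_{s\le t}\,(-Y(s))_+,\qquad Y(t)=\theta(0)+\int_0^tk\,\big((1-\eps)B\rho-\eps\iota\big).
\]

Proposition~\ref{exist} remains true for this gain, from any values of $\theta$ and $\int\iota$. In its proof, freeze the gain on each cell at its value at the left endpoint, and compute $k_h$, $Y_h$ and $\theta_h$ from $\rho_h$ and $\iota_h$. These three functions are equi-Lipschitz, and the weak-$*$ convergence of $(\rho_h,\iota_h)$ makes them converge uniformly to $k$, $Y$ and $\theta$. So the frozen gains converge uniformly to $\theta^\eta$, and the rest of the proof is unchanged.

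\begin{theorem}\label{adaptive}
Consider System \eqref{sys} under (H0), with $\|\varphi\|_1<\infty$, and the controller \eqref{ctrl}, \eqref{adapt}. Put $G=\gamma_mK/(1+\eta)$. Every solution has the following properties.
\begin{enumerate}
\item[(i)] The time-to-go, and hence the state, reaches zero in finite time, and $\bar\ell\le\eps$.
\item[(ii)] Let $\tau(t_0)=0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing with $\Phi(0)=0$. For all $T\ge t_0$,
\[
\int_{t_0}^T\Phi(G)\,dt\le\frac{36r^2}\eps\int_{t_0}^T\Phi(|\varphi|)\,dt+\frac{\theta(t_0)\,\Phi(G(t_0))}{\eps k_0}.
\]
\item[(iii)] For every $p\in[1,\infty]$,
\[
\|K\|_p\le(1+\eta)\Big(\frac{36r^2}\eps\Big)^{1/p}\frac{\|\varphi\|_p}{\gamma_m}.
\]
\item[(iv)] If (H1) holds and $\delta>0$, then $z(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{adaptive}]
We first bound the lost time. Then we estimate the gain on each \emph{excursion}, that is, each maximal interval on which $\tau>0$, and finally between excursions.

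(i) By \eqref{int}, $\gamma_m\int_0^T\rho K\le W_0+\int_0^T|\varphi|=O(T)$. Also $\frac d{dt}\theta^{1+\eta}\le(1+\eta)kB\rho K$, and $k=O(\log T)$ on $[0,T]$. Hence $\theta^*(T):=\max_{[0,T]}\theta$ is $o(T)$. By \eqref{adapt} and (S2),
\[
\dot\theta/k\ge(1-\eps)\dot\tau+(1-\iota)-\eps .
\]
Since $1/k$ is nonincreasing, integration by parts gives $\int_0^T\dot\theta/k\le\theta^*(T)/k_0$. Therefore
\[
\ell(T)\le\int_0^T(1-\iota)\,dt\le\eps T+\tau_0+\theta^*(T)/k_0=\eps T+o(T).
\]
This proves $\bar\ell\le\eps$. It also shows that $\int_0^\infty\iota=\infty$, so $\tau$ vanishes at arbitrarily large times.

(ii) Let $I=(t_1,t_2)$ be a component of $\{t\in(t_0,T):\tau(t)>0\}$. Then $\tau(t_1)=W(t_1)=0$, and
\[
J:=B\int_I\rho\,dt=|I|+\tau(t_2)\ge|I| .
\]
On $I$ the rate $k$ is constant and $\dot\theta=k(1-\eps)B\rho\ge0$. Under the probability measure $d\mu=B\rho\,dt/J$ on $I$, the variable $\theta$ is thus uniformly distributed between $\theta_1=\theta(t_1)$ and $\theta_2=\theta(t_2)>\theta_1$. It follows that
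\[
\int_IK\,d\mu=\frac{\theta_2^{1+\eta}-\theta_1^{1+\eta}}{(1+\eta)(\theta_2-\theta_1)}\ge\frac{K(t_2)}{1+\eta}.
\]
Inequality \eqref{int} gives $\gamma_m\int_IK\,d\mu\le\int_I|\varphi|\,d\mu$, so
\begin{equation}\label{peak}
\sup_IG=G(t_2)\le\int_I|\varphi|\,d\mu .
\end{equation}
By Jensen's inequality and $\rho\le1$, we obtain $J\,\Phi(G(t_2))\le B\int_I\Phi(|\varphi|)\,dt$. The left-hand side dominates both $\int_I\Phi(G)\,dt$ and $\int_IB\rho\,\Phi(G)\,dt$.

A.e.\ on $\{\tau=0\}$ we have $1-\iota=B\rho\le1$, and there $\rho>0$ implies $G\le\gamma K=|\varphi|$ by (S3). Put $A=\int_{t_0}^T\Phi(|\varphi|)\,dt$. Adding the contributions of this set and of all the components gives
\begin{equation}\label{busy}
\int_{t_0}^T(1-\iota)\,\Phi(G)\,dt\le BA,\qquad\int_{t_0}^TB\rho\,\Phi(G)\,dt\le BA .
\end{equation}
Now let $\Theta(t)=\int_0^{\theta(t)}\Phi\big(\gamma_ms^\eta/(1+\eta)\big)ds$. Then
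\[
\dot\Theta/k=\big((1-\eps)B\rho-\eps\iota\big)\,\Phi(G)\quad\text{a.e.},
\]
both sides being zero where $\theta=0$. Since $\Theta\ge0$ and $1/k$ is nonincreasing, $\int_{t_0}^T\dot\Theta/k\ge-\Theta(t_0)/k_0$. With the second inequality in \eqref{busy}, this yields
\[
\eps\int_{t_0}^T\iota\,\Phi(G)\,dt\le(1-\eps)BA+\Theta(t_0)/k_0 .
\]
Add $\eps$ times the first inequality in \eqref{busy}, and use $\Theta(t_0)\le\theta(t_0)\Phi(G(t_0))$. This proves (ii).

(iii) For $p<\infty$, take $\Phi(s)=s^p$ in (ii). For $p=\infty$, let $M>\|\varphi\|_\infty$, and choose $t_0$ such that $\tau(t_0)=0$ and $|\varphi|\le M$ a.e.\ afterwards. After $t_0$, we have $G\le M$ on $\{\tau>0\}$ by \eqref{peak}, and $G\le M$ a.e.\ on $\{\tau=0,\ \rho>0\}$. So a.e.\ on $\{G>M\}$ we have $\rho=0$, $\iota=1$ and $\dot\theta\le-\eps k_0$. Hence $G\le M$ for all large $t$.

(iv) Under (H1), $\theta$ is bounded by (iii), and so is $\dot z_r$. An excursion that starts from $\tau(t_1)=0$ has length at most $\sup\theta/((1-\eps)k(t_1))$, because $|I|\le J=(\theta_2-\theta_1)/((1-\eps)k)$. This length tends to zero as $t_1\to\infty$, since $\delta>0$ and $\int_0^\infty\iota=\infty$. The state is zero at the start of each such excursion and between excursions, so $z(t)\to0$.
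\end{proof}

\noindent\textbf{Discussion:} The law \eqref{adapt} has three regimes. During an excursion the gain can only rise. When $\tau=0$ and $|u|<K$, the variable $\theta$ falls at the rate $\eps k$. When $\tau=0$ and $|u|=K$, the gain equals $|\varphi|/\gamma$. As in \cite{HLC}, the state may leave its target infinitely often. Here, however, the target is the origin itself, and the long-run share of time spent elsewhere is at most a number chosen by the designer. Property (ii) also shows that the gain follows the disturbance and not its supremum. With $\Phi(s)=(s-\lambda)_+$, it bounds the time during which $G>2\lambda$ by a constant plus $36r^2(\eps\lambda)^{-1}\int(|\varphi|-\lambda)_+\,dt$, at every level $\lambda>0$.

\section{Optimality of the controllers}
We now show that no admissible controller has a better dependence on $r$ and $\eps$.

\begin{theorem}\label{optimal}
For $r\ge2$, $0<\eps<1$ and $1\le p<\infty$,
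\[
\frac12\Big(\frac{(1-\eps)r^2}{3\eps}\Big)^{1/p}\le\Lambda_p(r,\eps)\le\Big(\frac{36r^2}\eps\Big)^{1/p}.
\]
Moreover $\Lambda_p(r,0)=\infty$. The lower bounds remain valid if the controller knows that $\gamma\equiv1$ and knows a bound on $|\varphi|$.
\end{theorem}

The factor $r^2$ comes from the following fact: a short pulse that overpowers the relay causes an excursion about $r^2$ times longer, whatever the control does.

\begin{lemma}\label{pulse}
Let $\gamma\equiv1$, $z(0)=0$ and $\lambda,h>0$. Suppose that $\varphi\ge0$ and $|u|\le1.005\lambda$ on $[0,h]$, and that $\varphi=2\lambda$ on $[0,3h/r^2]$. Then $z(T)\ne0$ for all $T\in(0,h]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pulse}]
Let $m=\lceil r/2\rceil$ and $f(s)=\sum_{j<m}(2j+1)\mathcal L_j(1-2s)$, where $\mathcal L_j$ is the Legendre polynomial. Then $f(0)=\int_0^1f^2\,ds=m^2$. Since $|\mathcal L_j'|\le j(j+1)/2$ on $[-1,1]$ \cite{Szego}, we have $|f'|\le\sum_{j<m}(2j+1)j(j+1)\le m^4/2$ on $[0,1]$. With $s_0=3/(4m^2)$, it follows that
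\[
\int_0^{s_0}f^2\,ds\ge m^4\int_0^{s_0}\Big(1-\frac{m^2s}2\Big)^2ds=\frac{129}{256}\,m^2 .
\]
Suppose that $z(T)=0$ for some $T\in(0,h]$. The polynomial $Q(t)=f(t/T)^2$ has degree at most $r-1$. Integrating by parts $r$ times gives $\int_0^TQ\,(\varphi+u)\,dt=\int_0^TQ\,z_1^{(r)}dt=0$. Since $s_0T\le3h/r^2$, we have $\varphi=2\lambda$ on $[0,s_0T]$. Therefore
\[
2\lambda\cdot\frac{129}{256}\,m^2T\le\int_0^TQ\varphi\,dt=-\int_0^TQu\,dt\le1.005\,\lambda m^2T .
\]
This is impossible, because $129/128>1.005$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Fix $\tau_0>0$ and $\theta(0)$. The controller \eqref{ctrl}, \eqref{adapt} satisfies (C1) by the existence result. It satisfies (C2) because $|\dot\theta|\le B(k_0+\delta\log(1+T))$ on $[0,T]$. The upper bound follows from Theorem~\ref{adaptive} by letting $\eta\to0$.

For the lower bound, take any admissible controller, any initial state and any $\lambda>0$, and let $\gamma\equiv1$. For each integer $j\ge0$, use (C2) to choose $h_j\in(0,1]$ with the following property: along every trajectory on $[0,j+2]$ with $|\varphi|\le2\lambda$, the gain varies by at most $\lambda/200$ on intervals of length $h_j$.

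We build a trajectory by repeated use of (C1). Suppose that it is defined on $[0,t']$, starting with $t'=0$. Continue it with $\varphi=0$ until the first time $t\ge t'$ at which $z(t)=0$ and $K(t)\le\lambda$. If there is no such time, the construction is complete. Otherwise let $h=h_{\lfloor t\rfloor}$. Continue on the window $[t,t+h]$, with $\varphi=2\lambda$ during its first $3h/r^2$ units of time and $\varphi=0$ afterwards. On this window $|u|\le K\le1.005\lambda$, so $z\ne0$ on $(t,t+h]$ by Lemma~\ref{pulse}. Then repeat from $t'=t+h$. Only finitely many windows start in each bounded interval, so we obtain a trajectory on $[0,\infty)$, and it satisfies (H1).

By construction, $K>\lambda$ a.e.\ on $\{z=0\}$. Also, $\varphi$ is nonzero only on a fraction $3/r^2$ of each window, and the windows are lost time. Hence, for all $T$,
\[
\int_0^TK^p\,dt\ge\lambda^p\,(T-\ell(T)),\qquad\int_0^T|\varphi|^p\,dt\le(2\lambda)^p\Big(\frac{3\ell(T)}{r^2}+1\Big).
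\]
If $\bar\ell\le\eps$, then $\|K\|_p\ge\lambda(1-\eps)^{1/p}$ and $\|\varphi\|_p\le2\lambda(3\eps/r^2)^{1/p}$. This proves both lower bounds. The construction uses only $\gamma\equiv1$ and $|\varphi|\le2\lambda$, with $\lambda$ arbitrary, which gives the last assertion.
\end{proof}

Lemma~\ref{pulse} also shows that the order $r^2$ in Theorem~\ref{robust} cannot be improved. Let $\gamma\equiv1$, let $K>0$ be constant, and start from $z=0$, $\tau=0$. Taking $a=K$ in \eqref{lost} gives
\[
\ell(T)\le\frac{36r^2}K\int_0^T|\varphi|\,dt .
\]
A single pulse shows that no control bounded by $K$ achieves this with a constant smaller than $r^2/6$ in place of $36r^2$. The estimate is a causal analogue of the Calder\'on--Zygmund decomposition \cite{CZ}. Indeed $\varphi=-u+\dot z_r$, where the first term is bounded by $K$, and the second is supported on the excursions and has $r$ vanishing moments on each bounded one.

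\section{Conclusions}
For an integrator chain with measurable uncertainties and exactly measured state, permanent exact sliding is incompatible with a gain proportional to the disturbance in $L^p$ mean, $p<\infty$, unless the gain can react instantaneously. The two goals become compatible once a fraction $\eps$ of the time is given up. For $\eps\le1/2$, the least overestimation factor is then $(r^2/\eps)^{1/p}$ up to an absolute constant, and one explicit controller achieves this order for all $p$ without knowing any bound. With a constant gain, the same relay is a finite time stabilizer for every positive margin, with an explicit bound on the convergence time. The best constants, and the effect of noise and sampling, remain to be determined.

\end{document}
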